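# Convergence of asynchronous hard thresholding in arbitrary activation order on undirected networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Asynchronous hard thresholding (AHT) lets networked agents seek a sparse minimizer of the sum of their losses while exchanging only sparse vectors. Ravazzi, Fosson and Magli proved its convergence on regular graphs, with bounded gaps between activations, when some agent's loss is strongly convex on sparse subspaces. We remove these three requirements. We consider smooth, lower bounded losses that are convex on sparse subspaces, a connected graph with symmetric weights, and step sizes below an explicit local bound. For every order of single-agent activations, the iterates converge or escape to infinity, and a coercivity condition on the total loss excludes escape. No Kurdyka–Łojasiewicz property is needed. Under an additional curvature condition, satisfied by least squares with arbitrary matrices, trajectories have finite length, and they converge linearly per round if every agent is activated infinitely often. At nondegenerate limits of least squares problems we determine the worst-case rate up to a constant factor in the exponent. Counterexamples show that the step size bound is sharp on every graph, that symmetry cannot be dropped, and that the broadcast and gossip variants can fail to converge even without noise.**

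***Index Terms*—Asynchronous algorithms, compressed sensing, distributed optimization, hard thresholding.**

## I. Introduction

In many sensing tasks, a group of agents must estimate a sparse vector that none of them can identify alone. Communication is often the dominant cost, so it is desirable that messages be sparse and that agents need not follow a common schedule.

Ravazzi, Fosson and Magli [1] proposed three methods with these features: asynchronous, broadcast and gossip hard thresholding (AHT, BHT and GHT). Their main result [1, Theorem 6] is that AHT converges to a stationary point of a penalized problem. It assumes smooth losses that are convex on sparse subspaces, a bound on the step size, and three further conditions:

1. The graph is regular.
2. Every agent is activated in every time window of a fixed length. An extension to random activations is indicated.
3. Some agent has a loss that is strongly convex on sparse subspaces.

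The third condition fails in compressed sensing whenever each agent has fewer measurements than the sparsity level, a regime in which cooperation is indispensable. No rate of convergence is given in [1].

The aim of this paper is to prove convergence without these three conditions. We keep smoothness, lower boundedness, convexity on sparse subspaces, and a local form of the step size bound, and we allow any connected graph with symmetric weights.

Theorem 1 shows that, in any activation order, AHT converges unless it escapes to infinity. Escape is impossible when the total loss is coercive modulo directions along which all losses are constant. Theorem 2 gives finite length and a linear rate under a curvature condition that covers both the setting of [1] and every least squares problem. Theorem 3 gives an explicit rate, of optimal order, at nondegenerate limits. As in [1], the limits are stationary for the penalized problem and need not solve the original one.

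The closest general results on nonconvex block methods [2], [3] require the Kurdyka–Łojasiewicz (KL) property, together with bounded activation gaps or a probabilistic progress condition. Theorem 1 needs neither: an adversary who sees the iterates may choose the order and may neglect agents for arbitrarily long periods.

Section II introduces the model, and Section III recalls the centralized method. Section IV describes AHT and the related literature. Section V contains the results, with the longer proofs in the Appendix. Section VI gives counterexamples, and Section VII concludes.

We end with some notation. The $j$-th entry of $x\in\mathbb R^n$ is $x^j$, and $\|x\|$ is its Euclidean norm. For $1\le k\le n$, $\Sigma_k$ is the set of vectors with at most $k$ nonzero entries. The projection $P_S$ sets to zero the entries outside $S$. For $X=(x_1,\dots,x_N)\in\mathbb R^{n\times N}$, $\|X\|_F$ is the Frobenius norm and $\|X\|_{\max}=\max_v\|x_v\|$. The matrix $h\mathbb 1^T$ has all columns equal to $h$, and $\preceq$ is the positive semidefinite order.

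## II. Sparse optimization over a network

Each agent $v\in\mathcal V=\{1,\dots,N\}$ holds a continuously differentiable loss $f_v:\mathbb R^n\to\mathbb R$. The common problem is

$$\min_{x\in\Sigma_k} f(x),\qquad f=\sum_{v\in\mathcal V}f_v. \tag{1}$$

We write $D_v(y,x)=f_v(y)-f_v(x)-\langle\nabla f_v(x),y-x\rangle$. Two vectors $x,y$ are called *compatible* if $|\mathrm{supp}(x)\cup\mathrm{supp}(y)|\le k$.

**Assumption 1.** For every $v\in\mathcal V$ there are $\kappa_v\in\mathbb R$ and $L_v>0$ such that

a) $f_v\ge\kappa_v$ on $\Sigma_k$;

b) $D_v(y,x)\le\frac{L_v}{2}\|y-x\|^2$ for all $x,y\in\Sigma_k$;

c) $D_v(y,x)\ge0$ for all compatible $x,y$.

The next two assumptions are used only where stated. The first prevents escape to infinity, and the second yields rates.

**Assumption 2.** There is a subspace $K\subseteq\mathbb R^n$, possibly $\{0\}$, such that $f_v(x+h)=f_v(x)$ for all $v$, $x\in\mathbb R^n$ and $h\in K$. Moreover, $\mathrm{dist}(\cdot,K)$ is bounded on each sublevel set $\{x\in\Sigma_k:f(x)\le c\}$.

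**Assumption 3.** Each $\nabla f_v$ is Lipschitz on $\Sigma_k$, and there are matrices $B_v$ such that

a) $D_v(y,x)\ge\frac12\|B_v(y-x)\|^2$ for all compatible $x,y$;

b) if $h\in\Sigma_k$ and $B_1h=\dots=B_Nh=0$, then $f_v(x+h)=f_v(x)$ for all $v$ and $x$.

The hypotheses of [1] imply all three assumptions. There, each loss is lower bounded and $C^2$ with Lipschitz gradient, and it has curvature at least $\alpha_k^v\ge0$ on sparse subspaces, with $\alpha_k^v>0$ for some $v$. One can therefore take $K=\{0\}$ and $B_v=\sqrt{\alpha_k^v}\,I$.

**Example: distributed compressed sensing.** Agent $v$ knows $A_v\in\mathbb R^{m\times n}$ and possibly noisy measurements $y_v\in\mathbb R^m$, and uses

$$f_v(x)=\tfrac12\|y_v-A_vx\|^2. \tag{2}$$

Let $A$ be the matrix obtained by stacking the $A_v$. Assumptions 1–3 hold for all matrices and measurements, with $K=\ker A$ and $B_v=A_v$. For $L_v$ one may take any positive upper bound on $\|A_vh\|^2$ over $2k$-sparse unit vectors $h$.

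By contrast, $m<k$ forces $\alpha_k^v=0$ at every agent, so that [1, Theorem 6] does not apply. This happens in the Sparco 7 experiment of [1], where $m=15$ and $k=20$.

Assumptions 1 and 2 also hold for $f_v(x)=g_v(A_vx)$ with $g_v$ convex, coercive and with Lipschitz gradient. The Huber loss is an example.

## III. Centralized hard thresholding

Let $\sigma_k(u)=\operatorname{argmin}_{z\in\Sigma_k}\|z-u\|$. This set consists of the vectors $P_Su$, where $S$ indexes $k$ entries of $u$ of largest modulus. We call $S$ the *selected set*, and we allow ties to be broken arbitrarily. The graph of $\sigma_k$ is closed.

Centralized iterative hard thresholding is the recursion $x(t+1)\in\sigma_k(x(t)-\tau\nabla f(x(t)))$. If $\nabla f$ is $L$-Lipschitz and $\tau<1/L$, its accumulation points are fixed points [4]. Convergence of the whole sequence is known for bounded sequences under the KL property [5]. It is also known for convex $f$ when there is no tie at some accumulation point [6, Theorem 2.1].

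## IV. Hard thresholding over the network

Throughout, the graph is undirected and connected, with a loop at every node. It carries weights $c_{vw}=c_{wv}$, positive on edges and zero elsewhere. Set

$$d_v=\sum_wc_{vw},\qquad W_{vw}=c_{vw}/d_v.$$

### A. Asynchronous hard thresholding

Agent $v$ has a step size $\tau_v>0$. For $X=(x_1,\dots,x_N)$, define

$$u_v(X)=\sum_wW_{vw}x_w-\tau_v\nabla f_v(x_v). \tag{3}$$

> **Algorithm 1** AHT
>
> Start from $X(0)\in\Sigma_k^N$. For $t=0,1,\dots$:
> 1. Choose a nonempty active set $\Theta(t)\subseteq\mathcal V$.
> 2. For $v\in\Theta(t)$, take $x_v(t+1)\in\sigma_k(u_v(X(t)))$.
> 3. For $v\notin\Theta(t)$, keep $x_v(t+1)=x_v(t)$.

The algorithm of [1] is the case of unit weights, a common step size, and one active node per iteration.

### B. Activation models

**Definition 1.** A set $\Theta\subseteq\mathcal V$ is *admissible* if the matrix

$$(c_{vw})_{v,w\in\Theta}-\mathrm{diag}(d_v\tau_vL_v)_{v\in\Theta}$$

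is positive definite.

For a single node, admissibility means

$$\tau_vL_v<W_{vv}, \tag{4}$$

and every member of an admissible set satisfies (4). With unit weights, (4) reads $\tau_v<1/(d_vL_v)$, which is the local form of the bound in [1]. Under (4), any set of pairwise nonadjacent nodes is admissible.

**Definition 2.** The activations are *fair* if every node is active infinitely often. In that case, time splits into consecutive *rounds*, each a shortest interval in which every node is active at least once. We denote by $r(t)$ the number of rounds completed by time $t$.

If every node is active in every window of length $T$, then $r(t)\ge\lfloor t/T\rfloor$. For independent draws from a fixed distribution that charges every node, $r(t)$ grows linearly almost surely. In both cases, a linear rate per round is a linear rate per iteration.

### C. Relation to prior literature

AHT is a block proximal gradient method for the functional (5) below. Once the losses are weighted as in (5), regularity of the graph plays no role in the descent argument of [1], and general results on block methods become relevant.

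Xu and Yin [2] prove convergence under the KL property and bounded activation gaps. Yang [3, Theorem 6] allows unbounded gaps and obtains finite length almost surely. That result assumes the KL property, a compact sublevel set, and a uniformly positive conditional probability of capturing a fixed share of the available decrease. Zeng and Yin [7] treat synchronous decentralized proximal gradient descent, again using the KL property for convergence of the whole sequence. These results do not cover arbitrary orders. Moreover, smooth convex functions need not have the KL property [8].

For convex regularizers, Wu, Liu, Magnússon and Johansson [9] analyze asynchronous decentralized proximal gradient descent with delays. They assume either that every loss is strongly convex, or that gaps and delays are bounded. We borrow their use of the norm $\|\cdot\|_{\max}$. Their results do not apply to $\sigma_k$, which is discontinuous. Recovery guarantees for other distributed thresholding methods can be found in [10], [11].

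Several other ideas in our proofs have precedents. Trapping an orbit near an accumulation point is the method of [12] for paracontractions with a common fixed point. The local nonexpansiveness of sparse projections is exploited in [13]. Induction on the number of operators in use is familiar from unrestricted products of projections, where it yields finite length [14].

## V. Theoretical results

### A. Convergence of AHT

Consider the minimization over $\Sigma_k^N$ of

$$F(X)=\sum_vd_v\tau_vf_v(x_v)+\Psi(X),\qquad \Psi(X)=\frac14\sum_{v,w}c_{vw}\|x_v-x_w\|^2. \tag{5}$$

In the setting of [1], this is a constant multiple of the functional used there. If $d_v\tau_v$ is the same for all $v$, then $F(x\mathbb 1^T)$ is proportional to $f(x)$, so (5) is a relaxation of (1). By symmetry of the weights, the gradient with respect to $x_v$ is

$$\nabla_vF(X)=d_v\,(x_v-u_v(X)). \tag{6}$$

**Definition 3.** A point $Z\in\Sigma_k^N$ is *$\tau$-stationary* if $z_v\in\sigma_k(u_v(Z))$ for all $v$.

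Our first lemma extends [1, Lemma 3].

**Lemma 1.** *Under Assumption 1, there is $\gamma>0$, depending only on the weights, the $\tau_v$ and the $L_v$, such that every iteration with an admissible active set satisfies*

$$F(X(t))-F(X(t+1))\ge\gamma\|X(t+1)-X(t)\|_F^2.$$

*Proof.* Write $X=X(t)$, $\Theta=\Theta(t)$ and $\Delta=X(t+1)-X$. For $v\in\Theta$, we have $\|x_v+\Delta_v-u_v(X)\|\le\|x_v-u_v(X)\|$, because $x_v\in\Sigma_k$. By (6), this says $\langle\nabla_vF(X),\Delta_v\rangle\le-\frac{d_v}2\|\Delta_v\|^2$. Also,

$$2\Psi(\Delta)=\sum_vd_v\|\Delta_v\|^2-\sum_{v,w}c_{vw}\langle\Delta_v,\Delta_w\rangle.$$

Assumption 1.b) therefore gives

$$\begin{aligned}F(X+\Delta)-F(X)&\le\langle\nabla F(X),\Delta\rangle+\Psi(\Delta)+\frac12\sum_{v\in\Theta}d_v\tau_vL_v\|\Delta_v\|^2\\&\le-\frac12\Big[\sum_{v,w\in\Theta}c_{vw}\langle\Delta_v,\Delta_w\rangle-\sum_{v\in\Theta}d_v\tau_vL_v\|\Delta_v\|^2\Big].\end{aligned}$$

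The bracket is a positive definite form, and there are finitely many admissible sets. □

Lemma 1 makes the steps vanish, but it does not prevent a slow drift of the iterates. The next lemma supplies the missing control. It requires neither that the support of $x_v$ be preserved nor that $Z$ be stationary at the other nodes.

**Lemma 2.** *Let Assumption 1 hold, and let $v$ satisfy (4). Let $X\in\Sigma_k^N$, $Z\in\mathbb R^{n\times N}$ and $|S|=k$. Suppose that $z_v=P_Su_v(Z)$ and $\mathrm{supp}(z_v)\subseteq\mathrm{supp}(x_v)$. Then $x^+=P_Su_v(X)$ satisfies*

$$\|x^+-z_v\|^2\le\sum_wW_{vw}\|x_w-z_w\|^2\le\|X-Z\|_{\max}^2.$$

*Proof.* Put $e_w=x_w-z_w$ and $e^+=x^+-z_v=P_S(u_v(X)-u_v(Z))$. Since $P_Se^+=e^+$,

$$\|e^+\|^2=\sum_wW_{vw}\langle e_w,e^+\rangle-\tau_v\langle\nabla f_v(x_v)-\nabla f_v(z_v),e^+\rangle.$$

By the usual three-point identity, the last inner product equals

$$D_v(x^+,z_v)+D_v(z_v,x_v)-D_v(x^+,x_v).$$

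The pairs $(x^+,z_v)$ and $(z_v,x_v)$ are compatible. By Assumption 1, this quantity is thus at least $-\frac{L_v}2\|e^+-e_v\|^2$. Substituting $2\langle e_w,e^+\rangle=\|e_w\|^2+\|e^+\|^2-\|e^+-e_w\|^2$, we obtain

$$\|e^+\|^2\le\sum_wW_{vw}\|e_w\|^2-\sum_wW_{vw}\|e^+-e_w\|^2+\tau_vL_v\|e^+-e_v\|^2.$$

By (4), the term $w=v$ of the second sum absorbs the last term. □

We can now state the main result, which is proved in the Appendix.

**Theorem 1 (convergence in any order).** *Let Assumption 1 hold. Run AHT from any $X(0)\in\Sigma_k^N$, with any sequence of admissible active sets and any resolution of ties.*

1. *Either $X(t)$ converges or $\|X(t)\|_F\to\infty$.*
2. *If Assumption 2 holds, then $X(t)$ converges.*
3. *If $X(t)\to Z$ and the activations are fair, then $Z$ is $\tau$-stationary and is a local minimizer of $F$ on $\Sigma_k^N$.*

Some condition such as Assumption 2 is needed in part 2. For $N=n=k=1$ and $f(x)=\log(1+e^{-x})$, the iterates tend to infinity.

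### B. Length of the trajectories and rate of convergence

The two theorems of this subsection are also proved in the Appendix.

**Theorem 2 (finite length and linear rate).** *Let Assumptions 1 and 3 hold. There are $C<\infty$ and $\rho<1$ such that every run of AHT with admissible active sets satisfies*

$$\sum_{t=s}^{s'-1}\|X(t+1)-X(t)\|_F\le C\sqrt{F(X(s))-F(X(s'))}\qquad\text{for all }s<s'. \tag{7}$$

*In particular, $X(t)$ has a limit $Z$. If the activations are fair, then*

$$\limsup_{t\to\infty}\|X(t)-Z\|_F^{1/r(t)}\le\rho.$$

*The constants depend only on $n$, $k$, the weights, the $\tau_v$, $L_v$ and $B_v$, and the Lipschitz constants in Assumption 3.*

The constants produced by the proof are very large. A much better rate is available when the limit is nondegenerate.

Let $Z$ be $\tau$-stationary, with $S_v=\mathrm{supp}(z_v)$ of size exactly $k$ for all $v$, and let each $f_v$ be $C^2$ near $z_v$. Define

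$$\nu=\min_{\substack{H\ne0\\ \mathrm{supp}(h_v)\subseteq S_v}}\frac{\sum_vd_v\tau_v\,h_v^T\nabla^2f_v(z_v)h_v+2\Psi(H)}{\sum_vd_v\|h_v\|^2}. \tag{8}$$

We call such a point *nondegenerate* if $\nu>0$. For the losses (2), $\nu>0$ holds whenever every $k$ columns of the stacked matrix $A$ are linearly independent.

**Theorem 3 (worst-case rate).** *Let Assumption 1 hold, and let every node satisfy (4).*

1. *If a run with fair and admissible activations converges to a nondegenerate point $Z$, then*
$$\limsup_{t\to\infty}\|X(t)-Z\|_F^{1/r(t)}\le\sqrt{1-\nu}.$$
2. *Consider the losses (2) and a nondegenerate point $Z$ with $\nu<1/2$, at which every $\sigma_k(u_v(Z))$ is a singleton. Activate the nodes in the periodic order $1,\dots,N,N,\dots,1$. Then there are initial points arbitrarily close to $Z$ for which $X(t)\to Z$ and the above limit superior is at least $1-2\nu$.*

For every instance in part 2, the worst order thus needs asymptotically a number of rounds of order $1/\nu$ per digit of accuracy, with absolute constants.

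### C. Example (continued): compressed sensing

**Corollary 1.** *For the losses (2), with arbitrary $A_v$ and $y_v$, every run of AHT with fair and admissible activations has finite length. It converges to a $\tau$-stationary point, linearly per round, with a factor $\rho$ that does not depend on the measurements, the initial point or the order.*

*Proof.* Apply Theorems 1 and 2 with $B_v=A_v$. □

The limit can be identified by the standard device of thresholding above the true sparsity [15].

**Corollary 2.** *In Corollary 1, let $y_v=A_vx^\star$, where $x^\star$ has $s<k$ nonzero entries. Suppose that, for some $\bar\nu>\frac12\sqrt{s/(k-s)}$,*

$$\sum_vd_v\tau_v\|A_vh_v\|^2+2\Psi(H)\ge\bar\nu\sum_vd_v\|h_v\|^2$$

*for all $H$ with $(k+s)$-sparse columns. Then the limit is $x^\star\mathbb 1^T$.*

*Proof.* Let $Z$ be the limit and $H=Z-x^\star\mathbb 1^T$. By (6), the left-hand side above equals

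$$\langle\nabla F(Z),H\rangle=\sum_vd_v\langle z_v-u_v(Z),h_v\rangle.$$

If $z_v$ has fewer than $k$ nonzero entries, then $z_v=u_v(Z)$ and its term vanishes.

Otherwise, let $a$ be the smallest nonzero modulus in $z_v$, and let $h'$ and $h''$ be the parts of $h_v$ on and off $\mathrm{supp}(z_v)$. Then $\|h'\|\ge a\sqrt{k-s}$, and $h''$ is $s$-sparse. The vector $z_v-u_v(Z)$ vanishes on $\mathrm{supp}(z_v)$, and its entries have modulus at most $a$. Hence

$$\langle z_v-u_v(Z),h_v\rangle\le a\sqrt s\,\|h''\|\le\sqrt{\tfrac{s}{k-s}}\,\|h'\|\|h''\|\le\tfrac12\sqrt{\tfrac{s}{k-s}}\,\|h_v\|^2.$$

Summing over $v$ with weights $d_v$ forces $H=0$. □

## VI. Counterexamples

All losses in this section are strongly convex quadratics.

### A. The step size bound is sharp on every graph

**Proposition 1.** *Fix any weighted graph as in Section IV and any positive numbers $\tau_v$, $L_v$ such that (4) fails at node 1. For $n=3$ and $k=1$, there are quadratic losses with Hessians $L_vI$ for which the following holds.*

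1. *If $\tau_1L_1>W_{11}$, there is no $\tau$-stationary point, and no fair run converges.*
2. *If $\tau_1L_1=W_{11}$, there are an initial point and a resolution of ties for which no fair run converges.*

*Proof.* Put $\beta_v=\tau_vL_v$, and choose $\Lambda>1$ with $\beta_v\Lambda>1/\beta_1$ for all $v$. Let $\zeta_1=0$ and $\zeta_v=\Lambda$ for $v\ne1$. Define $b_v\in\mathbb R^3$ by

$$b_1^1=b_1^2=1,\qquad b_v^1=b_v^2=0\quad(v\neq1),\qquad b_v^3=(1+\beta_v)\zeta_v-\sum_wW_{vw}\zeta_w.$$

Take $f_v(x)=\frac{L_v}2\|x-b_v/\beta_v\|^2$, so that $u_v(X)=\sum_wW_{vw}x_w-\beta_vx_v+b_v$.

1) Suppose that $Z$ is $\tau$-stationary. Each nonzero entry satisfies

$$(1+\beta_v)z_v^j=\sum_wW_{vw}z_w^j+b_v^j.$$

For $j=1,2$, applying this at a node that maximizes $|z_v^j|$ shows that $|z_w^j|\le1/\beta_1$ for all $w$.

Put $a_v=\zeta_v-z_v^3$. If $z_v^3=0$, then $a_v=\zeta_v$. Otherwise,

$$(1+\beta_v)a_v=\sum_wW_{vw}a_w. \tag{9}$$

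A positive maximum of $a$ cannot occur at a node satisfying (9), so $a_w\le\Lambda$ for all $w$.

If $z_v^3=0$ for some $v\ne1$, then

$$u_v^3(Z)=(1+\beta_v)\Lambda-\sum_wW_{vw}a_w\ge\beta_v\Lambda>\|z_v\|,$$

which contradicts stationarity. Hence (9) holds for all $v\ne1$, and node 1 satisfies either (9) or $a_1=0$. Considering the maximum of $|a|$ now gives $a=0$.

Thus $z_v=(0,0,\Lambda)$ for $v\ne1$, $z_1^3=0$, and

$$u_1^j(Z)=1+(W_{11}-\beta_1)z_1^j,\qquad j=1,2.$$

One of $z_1^1,z_1^2$ is zero, so $u_1(Z)$ has an entry equal to 1, and therefore $\|z_1\|\ge1$. But the nonzero entry of $z_1$ must equal $1/(1+\beta_1-W_{11})\in(0,1)$, a contradiction.

Since $\sigma_k$ has closed graph, the limit of a fair run would be $\tau$-stationary. Hence no fair run converges.

2) Let $x_v=(0,0,\Lambda)$ for $v\ne1$, and let $x_1$ be $(1,0,0)$ or $(0,1,0)$. For $v\neq 1$ we have $u_v(X)=(0,0,\Lambda)+W_{v1}x_1$, so these nodes never move. Since $u_1(X)=(1,1,0)$, node 1 may switch between its two values at each activation. □

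### B. Asymmetric weights and simultaneous activations

An arbitrarily small asymmetry can destroy convergence. On a triangle, with indices modulo 3 and $0<\epsilon<1/3$, take

$$W_{vv}=\tfrac13,\qquad W_{v,v-1}=\tfrac13+\epsilon,\qquad W_{v,v+1}=\tfrac13-\epsilon.$$

Let $n=2$, $k=1$, $\tau=\frac13-\epsilon$ and $f_v(x)=\frac12\|x-b/\tau\|^2$, with $b=(\frac23-\epsilon)(1,1)$. Then (4) holds.

If $x_{v-1}=(1,0)$ and $x_v=x_{v+1}=(0,1)$, then $u_v(X)=(1,1-\epsilon)$, so node $v$ moves to $(1,0)$. Node $v-1$ now faces the same configuration with the coordinates exchanged. In the order $v,v-1,v-2,\dots$, the iterates therefore cycle.

Simultaneous activations cannot be left unrestricted either. Take two nodes with unit weights, $0<\tau<1/2$, and losses of the same form with $b=(\frac12,\frac12)$. If $x_1=(1,0)$ and $x_2=(0,1)$, then $u_1(X)=(1-\tau,1)$ and $u_2(X)=(1,1-\tau)$. When both nodes are always active, they exchange their estimates forever.

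### C. BHT and GHT

The broadcast and gossip methods of [1] are built from the pairwise update

$$x_v\leftarrow\sigma_k\big(\tfrac12(x_v+x_w)-\tau\nabla f_v(x_v)\big).$$

GHT applies it to one edge $(v,w)$, while BHT applies it to all neighbors $v$ of a selected node $w$. Their convergence is not settled in [1]. It fails under the hypotheses of [1, Theorem 6], even without noise.

**Proposition 2.** *There is a noise-free instance of (2) on the triangle, with strongly convex losses, for which the following holds. For every $\tau\in(0,1/12]$, neither BHT nor GHT converges from $X(0)=0$ if every ordered pair of distinct nodes is used infinitely often.*

*Proof.* Let $n=2$, $k=1$, $x^\star=(0,1)$, $y_v=A_vx^\star$ and

$$A_v^TA_v=\begin{pmatrix}g_v&2\\2&1\end{pmatrix},\qquad(g_1,g_2,g_3)=(5,6,6).$$

Suppose that $x_v=(s_v,0)$ with $s_v\in[0,2/5]$ for all $v$, as holds initially. The vector to be thresholded is

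$$\big((\tfrac12-\tau g_v)s_v+\tfrac12s_w+2\tau,\ \ \tau(1-2s_v)\big).$$

Its first entry lies in $[2\tau,2/5]$, and its second has modulus at most $\tau$. The assumed form of the iterates is therefore preserved.

A limit would satisfy $(s_v-s_w)/2=\tau(2-g_vs_v)$ for all $v\ne w$. Comparing the two choices of $w$ for each $v$ gives $s_1=s_2=s_3$. Then $g_vs_1=2$ for all $v$, which is impossible. □

This range of $\tau$ contains every step size allowed by [1, Theorem 6] for the instance.

## VII. Concluding remarks

For smooth, lower bounded losses that are convex on sparse subspaces and satisfy Assumption 2, AHT with step sizes obeying (4) converges on every connected graph with symmetric weights, in every order of single-node activations. In compressed sensing with fair activations, the convergence is linear per round without any condition on the sensing matrices.

The step size bound cannot be relaxed, and the symmetry hypothesis cannot be dropped. We leave open whether a rate comparable to that of Theorem 3 holds when some agent's limit has fewer than $k$ nonzero entries.

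## Appendix

### Proof of Theorem 1

The functional $F$ is lower bounded on $\Sigma_k^N$. By Lemma 1, $F(X(t))$ is nonincreasing and

$$\|X(t+1)-X(t)\|_F\to0. \tag{10}$$

**1) A subsequence that is bounded modulo $K$.** We look for times $t_i\to\infty$ such that

$$X(t_i)=Y_i+h_i\mathbb 1^T,\qquad h_i\in K,\qquad (Y_i)\text{ bounded}. \tag{11}$$

For part 1, suppose that $\|X(t)\|_F$ does not tend to infinity. Then (11) holds with $K=\{0\}$.

For part 2, take $K$ from Assumption 2. Since $F(X(t))\le F(X(0))$ and the graph is connected, all the quantities $f_v(x_v(t))$ and $\|x_v(t)-x_1(t)\|$ are bounded.

If $x,y$ are compatible, then $2x-y\in\Sigma_k$. Adding Assumption 1.b) for the pairs $(y,x)$ and $(2x-y,x)$, and using Assumption 1.a), gives

$$f_v(y)\le2f_v(x)-\kappa_v+L_v\|y-x\|^2. \tag{12}$$

Let $p$ be the projection of $x_v(t)$ onto the coordinates in $\mathrm{supp}(x_1(t))$. It is compatible with both $x_v(t)$ and $x_1(t)$, and it lies within $\|x_v(t)-x_1(t)\|$ of each. Two applications of (12) show that $f_v(x_1(t))$ is bounded above.

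Hence $f(x_1(t))$ is bounded above, so $x_1(t)$ stays at bounded distance from $K$. This gives (11).

**2) Reference points.** Pass to a subsequence along which each entry of $h_i$ is either bounded or tends to infinity in modulus. Let $J$ index the entries of the second kind.

Restriction to the complement of $J$, viewed as a linear map from $K$ onto its image, has a linear right inverse. Hence some bounded sequence in $K$ agrees with $h_i$ outside $J$. Absorbing it into $Y_i$, we may assume that $\mathrm{supp}(h_i)\subseteq J$. After a further extraction, $Y_i\to Y$. Set

$$Z_i=Y+h_i\mathbb 1^T,$$

so that $X(t_i)-Z_i\to0$.

Invariance along $K$ gives $u_v(X+h\mathbb 1^T)=u_v(X)+h$ for $h\in K$. This has two consequences.

- The residual $p_v=u_v(Z_i)-(Z_i)_v$ does not depend on $i$.
- By continuity of $u_v$ at $Y$, there is a function $\omega$, independent of $i$ and $v$, with $\omega(\eta)\to0$ as $\eta\to0$, such that $\|u_v(X)-u_v(Z_i)\|\le\omega(\eta)$ whenever $\|X-Z_i\|_{\max}\le\eta$.

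Each entry of $Z_i$ is either constant in $i$ or tends to infinity in modulus. We can therefore choose $a>0$ such that every nonzero entry of each $p_v$, and of $Z_i$ for all large $i$, has modulus greater than $a$.

**3) Trapping.** Take any $\eta>0$ with $2\eta+\omega(\eta)\le a$. By (10), we can fix a large $i$ such that $\|X(t_i)-Z_i\|_{\max}\le\eta$ and all steps from time $t_i$ on have norm at most $\eta$. Write $z_v$ for the columns of $Z_i$. We prove by induction that

$$\|X(t)-Z_i\|_{\max}\le\eta\qquad\text{for all }t\ge t_i. \tag{13}$$

Assume (13) at time $t$. Inactive nodes do not move, so let $v$ be active, with selected set $S$.

Both $x_v(t)$ and $x_v(t+1)$ lie within $2\eta\le a$ of $z_v$. Their supports therefore contain $\mathrm{supp}(z_v)$, and in particular $P_Sz_v=z_v$. Consequently,

$$P_Sp_v=P_S\big(u_v(Z_i)-u_v(X(t))\big)+x_v(t+1)-z_v.$$

The right-hand side has norm at most $\omega(\eta)+2\eta\le a$. By the choice of $a$, this forces $P_Sp_v=0$, that is, $z_v=P_Su_v(Z_i)$. Lemma 2 now gives $\|x_v(t+1)-z_v\|\le\eta$, which proves (13).

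Since $\eta$ can be arbitrarily small, $X(t)$ is a Cauchy sequence. This proves parts 1 and 2.

**4) The limit.** Suppose that $X(t)\to Z$ and the activations are fair. Passing to the limit along the activation times of $v$, and using that $\sigma_k$ has closed graph, gives $z_v\in\sigma_k(u_v(Z))$.

If $X\in\Sigma_k^N$ is close to $Z$, then $\mathrm{supp}(z_v)\subseteq\mathrm{supp}(x_v)$ for all $v$. Assumption 1.c), the convexity of $\Psi$, and (6) give

$$F(X)-F(Z)\ge\sum_vd_v\langle z_v-u_v(Z),x_v-z_v\rangle.$$

If $z_v$ has fewer than $k$ nonzero entries, then $u_v(Z)=z_v$. Otherwise $x_v$ and $z_v$ have the same support, on which $z_v-u_v(Z)$ vanishes. Every term is thus zero, and $Z$ is a local minimizer. □

### Proof of Theorem 2

We first need an error bound that is uniform in the values held by inactive nodes. Given $\mathcal V'\subseteq\mathcal V$ and sets $S_v$ of size $k$ for $v\in\mathcal V'$, let

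$$\mathcal H=\{H:\ \mathrm{supp}(h_v)\subseteq S_v\text{ for }v\in\mathcal V',\ \ h_v=0\text{ for }v\notin\mathcal V'\}.$$

**Lemma 3.** *Under Assumption 3, there is $\mu>0$ such that, for every such $\mathcal H$ and every $Y\in\Sigma_k^N$ with $\mathrm{supp}(y_v)\subseteq S_v$ for $v\in\mathcal V'$,*

$$F(Y)-\inf_{Y+\mathcal H}F\le\frac1{4\mu}\sum_{v\in\mathcal V'}\|P_{S_v}\nabla_vF(Y)\|^2.$$

*Proof.* Let $Q(H)=\frac12\sum_vd_v\tau_v\|B_vh_v\|^2+\Psi(H)$. For $H\in\mathcal H$, Assumption 3.a) gives

$$F(Y+H)\ge F(Y)+\langle\nabla F(Y),H\rangle+Q(H).$$

If $H\in\mathcal H$ and $Q(H)=0$, then $H=h\mathbb 1^T$ with $h\in\Sigma_k$ and $B_vh=0$ for all $v$. By Assumption 3.b), $F$ is invariant under translation by such an $H$.

The infimum may thus be taken over the orthogonal complement, within $\mathcal H$, of these directions. There $Q(H)\ge\mu\|H\|_F^2$, and one $\mu>0$ serves for the finitely many spaces $\mathcal H$. Minimizing the resulting lower bound proves the claim. □

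For a time interval $I=[s,s')$, let $\ell(I)$ be the left-hand side of (7), and let $\delta(I)=F(X(s))-F(X(s'))$.

**1) Length.** We show by induction on $j$ that there is $C_j$ such that $\ell(I)\le C_j\sqrt{\delta(I)}$ whenever at most $j$ distinct nodes are active in $I$. We may take $C_0=0$.

Suppose that the set $\mathcal V'$ of nodes active in $I$ has $j$ elements. Cut $I$, from left to right, into shortest intervals $I_1,\dots,I_p$ in which all of $\mathcal V'$ is active, followed by a remainder involving fewer nodes. Write $\delta_i=\delta(I_i)$.

Without its last iteration, $I_i$ involves fewer than $j$ nodes. The induction hypothesis and Lemma 1 give

$$\ell(I_i)\le C'\sqrt{\delta_i},\qquad C'=C_{j-1}+\gamma^{-1/2}. \tag{14}$$

Let $Y$ be the iterate at the end of $I_i$. For $v\in\mathcal V'$, let $t$ be its last activation in $I_i$, and let $S_v$ be the set selected at that time. Then $y_v=P_{S_v}u_v(X(t))$, so (6) gives

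$$P_{S_v}\nabla_vF(Y)=d_vP_{S_v}\big(u_v(X(t))-u_v(Y)\big).$$

The map $u_v$ is Lipschitz on $\Sigma_k^N$, and $\|X(t)-Y\|_F\le\ell(I_i)$.

Let $\varphi_{i-1}$ and $\varphi_i$ be the values of $F$ at the start and at the end of $I_i$, and put $b_i=\inf_{Y+\mathcal H}F$. Lemma 3 and (14) give a constant $M$, with only the dependence allowed in the theorem, such that

$$0\le\varphi_i-b_i\le M\delta_i. \tag{15}$$

Nodes outside $\mathcal V'$ do not move during $I$, so $b_i$ depends only on the sets $S_v$. The numbers $b_i$ therefore lie in a set $\mathcal B$ with at most $\binom nk^N$ elements.

For $b\in\mathcal B$, let $\psi_b(\varphi)=\sqrt{\max(\varphi-b,0)}$. By (15), $\varphi_{i-1}-b_i\le(M+1)\delta_i$. Hence, if $\delta_i>0$,

$$\psi_{b_i}(\varphi_{i-1})-\psi_{b_i}(\varphi_i)\ge\frac{\delta_i}{2\sqrt{\varphi_{i-1}-b_i}}\ge\frac{\sqrt{\delta_i}}{2\sqrt{M+1}}.$$

Each $\psi_b$ is nondecreasing, and $\psi_b(\varphi)-\psi_b(\varphi')\le\sqrt{\varphi-\varphi'}$ for $\varphi\ge\varphi'$. Summing over $i$ and telescoping,

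$$\sum_{i=1}^p\sqrt{\delta_i}\le2\sqrt{M+1}\sum_{b\in\mathcal B}\big[\psi_b(\varphi_0)-\psi_b(\varphi_p)\big]\le2\sqrt{M+1}\binom nk^N\sqrt{\delta(I)}.$$

Together with (14) and the induction hypothesis for the remainder, this proves the claim with

$$C_j=C_{j-1}+2C'\sqrt{M+1}\binom nk^N.$$

Taking $C=C_N$ gives (7). Since $F$ is lower bounded, the trajectory has finite length and converges to some $Z$.

**2) Rate.** For fair activations, apply (15) with $\mathcal V'=\mathcal V$ to the successive rounds. The $b_i$ lie in a fixed finite set, $\delta_i\to0$, and $\varphi_i\to F(Z)$. Hence $b_i=F(Z)$ for all large $i$, and (15) becomes

$$\varphi_i-F(Z)\le\frac M{M+1}\big(\varphi_{i-1}-F(Z)\big).$$

By (7), $\|X(t)-Z\|_F\le C\sqrt{F(X(t))-F(Z)}$. The assertion follows with $\rho=\sqrt{M/(M+1)}$. □

### Proof of Theorem 3

Write $P_v=P_{S_v}$, and define

$$T_{vv}=P_v-\frac{\tau_v}{W_{vv}}P_v\nabla^2f_v(z_v)P_v,\qquad T_{vw}=P_vP_w\quad(w\ne v).$$

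Then $T_{vw}^T=T_{wv}$. Assumption 1 and (4) give $0\preceq T_{vv}\preceq P_v$.

Let $\mathcal H=\{H:\mathrm{supp}(h_v)\subseteq S_v\text{ for all }v\}$, with inner product $\langle H,H'\rangle_d=\sum_vd_v\langle h_v,h_v'\rangle$. The operator

$$(\Gamma H)_v=h_v-\sum_wW_{vw}T_{vw}h_w$$

is self-adjoint on $\mathcal H$, and $\langle H,\Gamma H\rangle_d$ is the numerator in (8). Its least eigenvalue is therefore $\nu$, and

$$\sum_{v,w}c_{vw}\,h_v^TT_{vw}h_w\le(1-\nu)\|H\|_d^2\qquad\text{for all }H\in\mathcal H. \tag{16}$$

**1) Upper bound.** For large $t$, we have $\mathrm{supp}(x_v(t))=S_v$, and every set selected by $v$ equals $S_v$. The error $E(t)=X(t)-Z$ then lies in $\mathcal H$, and each active node satisfies

$$e_v(t+1)=\sum_wW_{vw}T_{vw}e_w(t)+o(\|E(t)\|_F). \tag{17}$$

We construct a norm at each node for which (17) is a contraction. The tool is a second-moment operator of the kind used for Markov jump linear systems [16].

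Consider tuples $U=(U_v)$ of symmetric matrices with $U_v=P_vU_vP_v$, with inner product $\sum_vd_v\operatorname{tr}(U_vU_v')$. Define

$$(\mathcal LU)_v=\sum_wW_{vw}T_{vw}U_wT_{vw}^T.$$

For $v\ne w$, we have $\operatorname{tr}(U_vT_{vw}U_wT_{vw}^T)=\operatorname{tr}(U_vT_{vw}U_w)$. Since $U_vT_{vv}U_v\succeq0$ and $T_{vv}\preceq I$, we also have $\operatorname{tr}(U_vT_{vv}U_vT_{vv})\le\operatorname{tr}(U_vT_{vv}U_v)$. Hence

$$\langle U,\mathcal LU\rangle\le\sum_{v,w}c_{vw}\operatorname{tr}(U_vT_{vw}U_w)\le(1-\nu)\langle U,U\rangle.$$

The last inequality is (16), applied with $h_v$ equal to the $j$-th column of $U_v$ and summed over $j$. Thus every real eigenvalue of $\mathcal L$ is at most $1-\nu$.

In finite dimension, a linear map that preserves a closed, convex, pointed cone with nonempty interior has its spectral radius as an eigenvalue [17, Ch. 1, Theorem 3.2]. The map $\mathcal L$ preserves the cone of positive semidefinite tuples, so its spectral radius is at most $1-\nu$.

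Fix $q\in(1-\nu,1)$, put $P=(P_v)$, and let $U=\sum_{i\ge0}q^{-i}\mathcal L^iP$. Then

$$U_v\succeq P_v,\qquad(\mathcal LU)_v=q(U_v-P_v)\preceq qU_v.$$

For $e$ supported in $S_v$, set $|e|_v^2=e^TU_v^{-1}e$, with the inverse taken on that subspace. For $a\ge0$, the inequality $|e|_v\le a$ is equivalent to $ee^T\preceq a^2U_v$.

Suppose that $|e_w|_w\le a$ for all $w$, and let $e^+=\sum_wW_{vw}T_{vw}e_w$. By Jensen's inequality,

$$e^+(e^+)^T\preceq\sum_wW_{vw}T_{vw}e_we_w^TT_{vw}^T\preceq a^2(\mathcal LU)_v\preceq qa^2U_v,$$

so that

$$|e^+|_v\le\sqrt q\,\max_w|e_w|_w. \tag{18}$$

Fix $q'\in(\sqrt q,1)$. By (17) and (18), for large $t$ every active node satisfies $|e_v(t+1)|_v\le q'\max_w|e_w(t)|_w$. The maximum is then nonincreasing, and it shrinks by a factor $q'$ in every round. Letting $q$ decrease to $1-\nu$ and $q'$ to $\sqrt q$ proves part 1.

**2) Lower bound.** Since there are no ties at $Z$, node $v$ selects $S_v$ throughout a neighborhood of $Z$. For the losses (2), its activation acts on small errors in $\mathcal H$ exactly as

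$$G_v=I-\Pi_v\Gamma,$$

where $\Pi_v$ retains only column $v$. Since $\|T_{vw}\|\le1$, these maps do not increase $\|\cdot\|_{\max}$, so small errors remain small.

Each $G_v$ is self-adjoint for the inner product $\langle H,H'\rangle_\Gamma=\langle H,\Gamma H'\rangle_d$. The rounds of the given order thus act alternately as $G=G_N\cdots G_1$ and as its adjoint $G^*$ for this inner product.

Take $H\ne0$ with $\Gamma H=\nu H$, and put $\Delta=GH-H$. Then

$$\Delta_v=-\nu h_v+\sum_{w<v}W_{vw}P_v\Delta_w.$$

Taking the inner product with $\Delta$ gives

$$\|\Delta\|_d^2=-\nu\langle H,\Delta\rangle_d+\sum_{w<v}c_{vw}\langle\Delta_v,\Delta_w\rangle\le\nu\|H\|_d\|\Delta\|_d+\tfrac12\|\Delta\|_d^2.$$

Hence $\|\Delta\|_d\le2\nu\|H\|_d$, and

$$\langle GH,H\rangle_\Gamma=\nu\langle H+\Delta,H\rangle_d\ge(1-2\nu)\langle H,H\rangle_\Gamma.$$

The operator norm $g$ of $G$ for $\langle\cdot,\cdot\rangle_\Gamma$ is therefore at least $1-2\nu$.

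Choose $E(0)$ to be a small eigenvector of $G^*G$ with eigenvalue $g^2$. By (18), the run converges to $Z$. After $2i$ rounds its error is exactly $g^{2i}E(0)$, so the limit superior is at least $g\ge1-2\nu$. □
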